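\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,array}

\newcommand{\oD}{\mathcal D}
\newcommand{\Ho}{\mathcal C}
\newcommand{\LL}{\mathbb L_2}
\newcommand{\RR}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\sW}{\mathsf W}
\newcommand{\sH}{\mathsf H}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}
\begin{center}
\textbf{ON THE DEGREES OF ILL-POSEDNESS OF LINEAR DESCRIPTOR EQUATIONS WITH H\"OLDER COEFFICIENTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} Let $\oD$ be the mapping induced in $\LL$ by the problem $\frac d{dt}Fx-C(t)x=f$, $Fx(0)=f_0$, where $F$ is a constant rectangular matrix of rank $r$ and $C$ lies in the H\"older class $\Ho^s$. Assume that the range of $\oD$ is not closed and that the algebraic block of $C(t)$ has constant rank. Then the small singular values of $\oD$ form a sequence, whose decay exponent is the degree of ill-posedness. For all $r\ge1$ and $s\ge0$ we find the exact set of possible degrees.

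If $\oD$ is injective and $s\ge\lfloor r/2\rfloor$, the degree is an integer, and no smaller $s$ has this property. Below this threshold there are intervals of fractional degrees. For instance, for injective $\oD$ with $r=2$ and $0<s<1$ the set of degrees is $\{1\}\cup[1+s,\,1+1/s]$. We prove upper and lower bounds for the singular values and construct examples for every degree that these bounds allow.

\subsection*{Introduction}
The descriptor system
\begin{equation}\label{eq:sys}
\frac d{dt}Fx(t)-C(t)x(t)=f(t),\qquad Fx(0)=f_0,\qquad 0\le t\le1,
\end{equation}
with a constant real $m\times n$ matrix $F$ and a continuous matrix $C(t)$, need not have a canonical form or an index. Zhuk~\cite{zhuk} proposed to study it through the induced mapping $\oD$. He showed that $\oD$ is closed and densely defined, characterized the existence of pseudosolutions by a regularized boundary value problem, and gave a sufficient condition for the range to be closed. His first example has a non-closed range. We ask what can replace closedness of the range in such cases, that is, how strongly ill-posed~\eqref{eq:sys} can be.

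For regular, sufficiently smooth systems the instability is governed by an integer, the index $\mu$. The range is not closed when $\mu>1$, and the inverses of least-squares discretizations with step $h$ are $O(h^{1-\mu})$; see M\"arz~\cite{maerz} and Hanke and M\"arz~\cite[Theorem 3.5, Proposition 4.2]{hm}. This theory rests on a chain of constant rank and differentiability conditions which Zhuk does not impose.

Fractional spectral exponents are familiar from strings with singular weights. They were found for self-similar measures by Solomyak and Verbitsky~\cite{sv} among others, for equations of higher order by Nazarov~\cite{naz}, and for indefinite self-similar weights by Vladimirov and Sheipak~\cite{vs}. Kesseb\"ohmer and Niemann~\cite{kn} treat general measures. The operators in our Examples 2 and 3 are Volterra analogues of such strings, and their exponents are the ones that this theory suggests.

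Our contribution is the classification of the exponents for~\eqref{eq:sys} in terms of the rank of $F$ and the smoothness of $C$. We are not aware of earlier results on the forbidden intervals of exponents or on the thresholds in $\rank F$ found below.

\subsection*{Problem statement}
As in~\cite{zhuk}, put
$$
\oD x=\Bigl(\frac d{dt}Fx-Cx,\ Fx(0)\Bigr)\in\LL^m\times\RR^m
$$
for those $x\in\LL^n=\LL([0,1],\RR^n)$ for which $Fx$ is absolutely continuous with derivative in $\LL^m$. Let $r=\rank F\ge1$, and let $E$ denote an identity matrix or operator. After constant changes of coordinates,
\begin{equation}\label{eq:blocks}
F=\begin{pmatrix}E_r&0\\0&0\end{pmatrix},\qquad
C(t)=\begin{pmatrix}C_1(t)&C_2(t)\\C_3(t)&C_4(t)\end{pmatrix}.
\end{equation}
We call $C_4$ the algebraic block.

The range of $\oD$ is closed if and only if the spectrum of $|\oD|=(\oD^*\oD)^{1/2}$ misses some interval $(0,\delta]$. We call~\eqref{eq:sys} \textbf{discretely ill-posed} if, for some $\delta>0$, the spectrum in $(0,\delta]$ is an infinite sequence of eigenvalues of finite multiplicity,
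$$
\sigma_1\ge\sigma_2\ge\dots\to0,
$$
listed with multiplicity. By Lemma~\ref{l:red} below, this holds exactly when the range is not closed and $\rank C_4(t)$ is constant. Following the usual definition for compact operators~\cite{ht}, the \textbf{degree of ill-posedness} is
$$
\kappa=\liminf_{N\to\infty}\frac{\log(1/\sigma_N)}{\log N}.
$$
It does not depend on $\delta$. The boundary value problem in~\cite[Theorem 2]{zhuk} is the equation $(\oD^*\oD+\e^2)x=\oD^*(f,f_0)$. It multiplies the $N$th mode of a solution by $\sigma_N^2/(\sigma_N^2+\e^2)$. So when $\sigma_N$ is of order $N^{-\kappa}$, it recovers about $\e^{-1/\kappa}$ of the unstable modes.

Throughout,
$$
s=p+\theta,\qquad p\in\{0,1,2,\dots\},\qquad 0\le\theta<1,
$$
and $\Ho^s$ is the class of $p$ times continuously differentiable functions whose $p$th derivative is $\theta$-H\"older (merely continuous if $\theta=0$). The signs $\lesssim$, $\gtrsim$, $\asymp$ denote inequalities up to positive constants that may depend on the system.

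\emph{Our goal is} to find all values of $\kappa$ for given $r$ and $s$, both for arbitrary systems and for those with injective $\oD$, that is, with at most one solution.

\subsection*{Degrees of ill-posedness of $\oD$}
\begin{thm}\label{t:1}
Let~\eqref{eq:sys} be discretely ill-posed, with $\rank F=r$ and $C\in\Ho^s$. Then at least one of the following holds:
\begin{itemize}
\item[(a)] $\sigma_N\asymp N^{-\nu}$ for an integer $\nu$ with $1\le\nu\le\min(r,2p+1)$;
\item[(b)] $r\ge2p+2$ and $\sigma_N\lesssim N^{-(2p+1+\theta)}$, and if $\theta>1/2$ then also
\begin{equation}\label{eq:low}
\sigma_N\gtrsim N^{-1-(2p+1)/\theta};
\end{equation}
\item[(c)] $\sigma_N\lesssim N^{-(2s+1)}$.
\end{itemize}
Suppose in addition that $\oD$ is injective. If $r\le2p+1$, then {\rm(a)} holds. If $r=2p+2$ and $\theta>0$, then~\eqref{eq:low} holds.
\end{thm}

These bounds are the only restrictions on $\kappa$. Put
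\begin{gather*}
\sZ=\{1,\dots,\min(r,2p+1)\},\\
\sW=\Bigl[2p+1+\theta,\ 1+\frac{2p+1}\theta\Bigr],\qquad
\sH=[2s+1,\infty],
\end{gather*}
where $\sW=[2p+1,\infty]$ if $\theta=0$.

\begin{thm}\label{t:2}
The set of degrees of discretely ill-posed systems with $\rank F=r$ and $C\in\Ho^s$ is given by the following table.
\begin{center}
\begin{tabular}{c|c|c}
 & all systems & $\oD$ injective\\ \hline
$r\le2p+1$ & $\sZ\cup\sH$ & $\sZ$\\
$r=2p+2$ & $\sZ\cup\sW\cup\sH$ & $\sZ\cup\sW$\\
$r\ge2p+3$ & $\sZ\cup\sW\cup\sH$ & $\sZ\cup\sW\cup\sH$
\end{tabular}
\end{center}
Every value $\kappa$ in the table is attained with $m=n=r+1$. If $\kappa\ne2s+1$ and $\kappa\ne\infty$, it is attained with $\sigma_N\asymp N^{-\kappa}$.
\end{thm}

The inequality $r\le2p+1$ is equivalent to $s\ge\lfloor r/2\rfloor$, which gives the following.

\begin{cor}
All discretely ill-posed systems with injective $\oD$, $\rank F=r$ and $C\in\Ho^s$ have integer degree if and only if $s\ge\lfloor r/2\rfloor$.
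\end{cor}

\begin{rem}
Under the standing hypothesis of~\cite{zhuk}, namely $s=0$, every $\kappa\in[1,\infty]$ occurs for a $3\times3$ system with injective $\oD$. Thus continuity and uniqueness give no power lower bound for $\sigma_N$. For injective $\oD$ with $r=2$, any H\"older condition restores such a bound. For $r=3$, no H\"older condition of order $s<1$ does.
\end{rem}

\begin{rem}
The intervals $\sW$ and $\sH$ can be disjoint. For $s=9/10$ and any $r\ge2$ the set of all degrees is $\{1\}\cup[\frac{19}{10},\frac{19}9]\cup[\frac{14}5,\infty]$.
\end{rem}

Theorem~\ref{t:1} shows that all degrees lie in the sets of the table. For $\theta\le1/2$ one uses here that $\sW\cup\sH=[2p+1+\theta,\infty]$. The next two sections prove Theorem~\ref{t:1}, and the examples in the last section complete the proof of Theorem~\ref{t:2}.

\subsection*{Reduction of $\oD$ to a Volterra operator}
We write $a_1(K)\ge a_2(K)\ge\dots$ for the singular values of a compact operator $K$. Suppose that $\rank C_4(t)$ is constant. Then the pseudoinverse $C_4^+$ lies in $\Ho^s$, since pseudoinversion is smooth on matrices of fixed rank. Put
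$$
\Pi=E-C_4^+C_4,\qquad \Pi_*=E-C_4C_4^+,\qquad A=C_1-C_2C_4^+C_3,
$$
and let $\dot\Phi=A\Phi$, $\Phi(0)=E_r$. The matrices $b=\Phi^{-1}C_2\Pi$ and $c=\Pi_*C_3\Phi$ lie in $\Ho^s$. Define
\begin{equation}\label{eq:K}
Ku(t)=\int_0^tk(t,\tau)u(\tau)\,d\tau,\qquad k(t,\tau)=c(t)b(\tau).
\end{equation}
For constant blocks, the condition of~\cite[Theorem 3]{zhuk} says that $C_2\Pi=0$, so that $K=0$.

\begin{lem}\label{l:red}
The system is discretely ill-posed if and only if $\rank C_4(t)$ is constant and the range of $\oD$ is not closed. If $\rank C_4(t)$ is constant, then:
\begin{itemize}
\item[(i)] $\oD$ is injective if and only if $K$ is injective on $\Pi\LL^{n-r}$;
\item[(ii)] the range of $\oD$ is not closed if and only if $K$ has infinite rank, and in that case $\sigma_{N+q}\lesssim a_N(K)$ and $a_{N+q}(K)\lesssim\sigma_N$ for some fixed $q$.
\end{itemize}
\end{lem}

\begin{proof}
Let $T$ be $\oD$ regarded as a bounded operator on its domain with the graph norm. Then $|T|$ is unitarily equivalent to $|\oD|(E+|\oD|^2)^{-1/2}$, so we may work with $T$. Call two bounded operators equivalent if they differ by invertible left and right factors. Passing to~\eqref{eq:blocks} replaces $T$ by an equivalent operator. In these coordinates the graph norm of $x=(x_1,x_2)$ is equivalent to the norm of $\mathbb W_2^1\times\LL$.

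Let $\rank C_4(t)$ be constant. Put
\begin{gather*}
u=\Pi x_2,\qquad w=-C_4^+(C_3x_1+C_4x_2),\\
f_1=\dot x_1-C_1x_1-C_2x_2=\dot x_1-Ax_1-C_2(u-w).
\end{gather*}
The map $x\mapsto(f_1,x_1(0),w,u)$ is an isomorphism onto $\LL^r\times\RR^r\times(E-\Pi)\LL^{n-r}\times\Pi\LL^{n-r}$. Its inverse is
\begin{gather*}
x_1(t)=\Phi(t)\Bigl(x_1(0)+\int_0^t\Phi^{-1}\bigl(f_1+C_2(u-w)\bigr)d\tau\Bigr),\\
x_2=u-w-C_4^+C_3x_1.
\end{gather*}
The nontrivial components of $Tx$ are $f_1$, $x_1(0)$ and $C_4w-\Pi_*C_3x_1$. The two terms of the last component lie in complementary subspaces, and $w\mapsto C_4w$ is an isomorphism onto the first of them. Also $\Pi_*C_3x_1$ equals $Ku$ plus a bounded linear function of $(f_1,x_1(0),w)$. Hence $T$ is equivalent to $E\oplus K$, with $K$ acting on $\Pi\LL^{n-r}$. This gives (i) and the first part of (ii).

In particular, $T$ is a compact perturbation of an operator with closed range. By Weyl's theorem the essential spectrum of $|T|$ misses an interval $(0,2\delta)$. So the restriction $K'$ of $T$ to the spectral subspace of $[0,\delta]$ is compact, and the system is discretely ill-posed whenever the range is not closed.

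Moreover, $T$ is equivalent to $E\oplus K'$. It remains to compare $K$ and $K'$. The comparison is due to Timotin~\cite{tim}; here is a direct argument. Write $U(E\oplus K')=(E\oplus K)V$ with invertible block operators $U,V$, and put $\tilde U=U^{-1}$. Then $U_{22}K'=KV_{22}$, and $\tilde U_{21}=K'(V^{-1})_{21}$ is compact. Therefore
$$
(E-\tilde U_{21}U_{12})K'=\tilde U_{22}KV_{22},
$$
where the first factor is invertible modulo operators of finite rank. So $a_{N+q}(K')\lesssim a_N(K)$, and the reverse inequality follows by symmetry.

Conversely, let the system be discretely ill-posed. Then $T$ is a compact perturbation of an operator with closed range. It also differs by a compact operator from $x\mapsto(\dot x_1-C_2x_2,-C_4x_2,x_1(0))$, which is equivalent to $E\oplus C_4$. Hence the essential spectrum of multiplication by $C_4^\top C_4$ misses some interval $(0,\delta')$. This spectrum consists of all eigenvalues of all matrices $C_4(t)^\top C_4(t)$. By continuity of the eigenvalues, $\rank C_4(t)$ is constant.
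\end{proof}

It is therefore enough to estimate $a_N(K)$. For an interval $I$, let $K_I$ be the compression of $K$ to $\LL(I)$. The next lemma is a form of the usual partition method; compare~\cite{bs}.

\begin{lem}\label{l:loc}
Let $I_1,\dots,I_N\subset[0,1]$ be non-overlapping intervals.
\begin{itemize}
\item[(i)] If they cover $[0,1]$, then $K-\bigoplus_lK_{I_l}$ has rank at most $rN$. In particular, $|k(t,\tau)|\lesssim|t-\tau|^\beta$ with $\beta\ge0$ implies $a_N(K)\lesssim N^{-\beta-1}$.
\item[(ii)] $a_N(K)\ge\min_la_{r+1}(K_{I_l})$.
\end{itemize}
\end{lem}

\begin{proof}
If $u$ is supported in $I_l$ and satisfies the $r$ conditions $\int bu=0$, then $Ku$ is supported in $I_l$ and equals $K_{I_l}u$. This gives the rank bound, and a uniform partition gives the rest of (i). For (ii), choose such a function $u_l\ne0$ in the span of the first $r+1$ singular vectors of $K_{I_l}$. The $u_l$ are orthogonal, the $Ku_l$ are orthogonal, and $\|Ku_l\|\ge a_{r+1}(K_{I_l})\|u_l\|$.
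\end{proof}

\subsection*{Bounds for the singular values}
We consider $k(t,\tau)=c(t)b(\tau)$ on the whole square $[0,1]^2$. Each entry of $k$ is a \emph{scalar kernel} $c(t)\cdot b(\tau)$ with $\RR^r$-valued factors of class $\Ho^s$. A lower bound for the singular values of the operator of one entry is also a lower bound for $K$.

For $0\le i,j\le p$ put $k_{ij}(t,\tau)=c^{(i)}(t)b^{(j)}(\tau)$, and let $K_{ij}$ be the Volterra operator with this kernel. Let $J$ be integration from the left endpoint. If $k_{ij}(t,t)\equiv0$, then
\begin{equation}\label{eq:step}
\begin{aligned}
k_{ij}(t,\tau)&=\int_\tau^tk_{i+1,j}(\xi,\tau)\,d\xi,& K_{ij}&=JK_{i+1,j}&&(i<p),\\
k_{ij}(t,\tau)&=-\int_\tau^tk_{i,j+1}(t,\xi)\,d\xi,& K_{ij}&=-K_{i,j+1}J&&(j<p).
\end{aligned}
\end{equation}
The same identities hold on every subinterval. We call $k$ \textbf{flat} if $k_{ij}(t,t)\equiv0$ for all $i,j\le p$. Kernels that are not flat behave as index theory suggests.

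\begin{lem}\label{l:int}
If $k$ is not flat, then $a_N(K)\asymp N^{-\nu}$, where
$$
\nu=1+\min\{i+j:\ k_{ij}(t,t)\not\equiv0\}\le\min(r,2p+1).
$$
\end{lem}

\begin{proof}
Take a minimizing pair $(i,j)$. By~\eqref{eq:step}, $K=(-1)^jJ^ic^{(i)}Jb^{(j)}J^j$. This product contains $\nu$ factors $J$, and $a_N(J)\asymp N^{-1}$. Hence $a_N(K)\lesssim N^{-\nu}$.

Pass to an entry for which $k_{ij}(t,t)\ne0$ on a closed interval $I_0$. For $I=[t,t+h]\subset I_0$, identify $\LL(I)$ with $\LL([0,1])$ by the unitary rescaling. The same factorization gives
$$
\|h^{-\nu}K_I-(-1)^jk_{ij}(t,t)J^\nu\|\to0\qquad(h\to0)
$$
uniformly in $t$. So $a_{r+1}(K_I)\gtrsim h^\nu$ for small $h$, and Lemma~\ref{l:loc}(ii) gives the lower bound. The block of $K_I$ acting from the left half of $I$ to the right half has rank at most $r$. The same block of $J^\nu$ has rank $\nu$. Hence $\nu\le r$.
\end{proof}

For a flat kernel put $G=k_{pp}$. Then $|G(t,\tau)|\lesssim|t-\tau|^\theta$. If $I$ is the interval with endpoints $t$ and $\tau$, then~\eqref{eq:step} gives
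\begin{equation}\label{eq:flat}
|k_{ij}(t,\tau)|\le|t-\tau|^{2p-i-j}\sup_{I\times I}|G|,\qquad K=(-1)^pJ^pK_{pp}J^p .
\end{equation}

The basic flat kernels are the following. For a continuous function $g$ put
\begin{equation}\label{eq:model}
k_g(t,\tau)=\frac1{(p!)^2}\int_\tau^t(t-\xi)^p(\tau-\xi)^p\,dg(\xi),
\end{equation}
and let $K_g$ be the corresponding Volterra operator. The Stieltjes integral is defined by integration by parts.

\begin{lem}\label{l:model}
Let $g\in\Ho^\theta$. Then $k_g$ is a flat scalar kernel with $r=2p+2$, with factors in $\Ho^s$, and with $G(t,\tau)=g(t)-g(\tau)$. If $g$ is not constant, then some matrix $(k_g(t_i,t_j))_{i,j=1}^{2p+2}$ is invertible. If $g$ is constant on no interval, then $K_g$ is injective.
\end{lem}

\begin{proof}
We have $k_g(t,\tau)=\sum_{i=0}^p\bigl(\tau^i\phi_i(t)-t^i\phi_i(\tau)\bigr)$, where
$$
\phi_i(t)=\frac1{(p!)^2}\binom pi\int_0^t(t-\xi)^p(-\xi)^{p-i}\,dg(\xi).
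$$
The derivative $\phi_i^{(p)}$ is a nonzero multiple of $\int_0^t\xi^{p-i}dg$, which lies in $\Ho^\theta$. Differentiating~\eqref{eq:model} gives flatness and the formula for $G$.

We use the following fact twice. If $v$ is absolutely continuous and $\int_0^tv\,dg\equiv0$, then $g$ is constant on every interval where $v\ne0$. Indeed, $vg$ is then absolutely continuous with $(vg)'=v'g$, so $g=(vg)/v$ has zero derivative there.

Suppose a nontrivial combination of the $\phi_i$ is a polynomial of degree at most $p$. Then $\int_0^tv\,dg\equiv0$ for a nonzero polynomial $v$, so $g$ is constant. Thus for nonconstant $g$ the $2p+2$ functions $t^i,\phi_i(t)$ are linearly independent. The kernel $k_g$ is a nondegenerate bilinear form in these functions, and the second claim follows.

Finally, $K_gu=0$ implies $\int_0^t(J^{p+1}u)\,dg\equiv0$ by~\eqref{eq:flat}. If $g$ is constant on no interval, this forces $u=0$.
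\end{proof}

When $r<2p+2$, rescalings of a flat kernel cannot converge to a nonzero kernel~\eqref{eq:model}. This doubles the order to which $G$ vanishes on the diagonal. The proof is a blow-up argument in the manner of Simon~\cite{simon}, and identity~\eqref{eq:chen} is Chen's relation from rough path theory.

\begin{lem}\label{l:double}
If $k$ is a flat scalar kernel, $r\le2p+1$ and $\theta>0$, then $|G(t,\tau)|\lesssim|t-\tau|^{2\theta}$.
\end{lem}

\begin{proof}
Let $\eta$ be the product of the $\theta$-H\"older seminorms of $b^{(p)}$ and $c^{(p)}$, and put
$$
M=\sup_{t\ne\tau}\frac{|G(t,\tau)|}{|t-\tau|^\theta}<\infty .
$$
Given $t\ne\tau$, let $h=t-\tau$ and define
$$
\tilde b(x)=h^{-p}|h|^{-\theta/2}b(\tau+hx),\quad
\tilde c(x)=h^{-p}|h|^{-\theta/2}c(\tau+hx),\quad 0\le x\le1 .
$$
The new kernel is flat, and
\begin{equation}\label{eq:resc}
\tilde G(1,0)=|h|^{-\theta}G(t,\tau),\qquad\tilde M\le M,\qquad\tilde\eta\le|h|^\theta\eta .
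\end{equation}
It suffices to prove $M\le\Lambda\eta$ with $\Lambda$ depending only on $p$ and $\theta$. Applied to the rescaled kernel, this gives $|G(t,\tau)|\le\Lambda\eta|h|^{2\theta}$.

Suppose there is no such $\Lambda$. Then there are flat kernels $k_l$ with $r\le2p+1$, $M_l=1$ and $\eta_l\to0$. Rescale each at a pair of points where the quotient defining $M_l$ is at least $1/2$. By~\eqref{eq:resc} we may then assume
$$
|G_l(x,y)|\le|x-y|^\theta,\qquad|G_l(1,0)|\ge\tfrac12,\qquad\eta_l\to0 .
$$
Put $g_l(x)=G_l(x,0)$. Since $G_l(y,y)=0$,
\begin{equation}\label{eq:chen}
g_l(x)-g_l(y)-G_l(x,y)=\bigl(c_l^{(p)}(x)-c_l^{(p)}(y)\bigr)\cdot\bigl(b_l^{(p)}(0)-b_l^{(p)}(y)\bigr).
\end{equation}
The right side is at most $\eta_l|x-y|^\theta$ in absolute value. So the $g_l$ are bounded in $\Ho^\theta$, and a subsequence converges uniformly to some $g\in\Ho^\theta$ with $g(0)=0$ and $|g(1)|\ge1/2$. By~\eqref{eq:chen}, $G_l(x,y)\to g(x)-g(y)$ uniformly. Applying~\eqref{eq:flat} to the flat kernel $k_l-k_g$, we get $k_l\to k_g$ uniformly. Every matrix $(k_l(t_i,t_j))_{i,j=1}^{2p+2}$ is singular, so the same is true for $k_g$. This contradicts Lemma~\ref{l:model}.
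\end{proof}

The next lemma gives the lower bound~\eqref{eq:low}.

\begin{lem}\label{l:chain}
Let $k$ be a flat scalar kernel and $\theta>0$. Suppose there are an interval $I_0$, a nonconstant continuous function $S$ from $I_0$ to a Euclidean space, and $\beta>1$ such that
\begin{equation}\label{eq:S}
|G(t,\tau)|+|t-\tau|^\beta\asymp|S(t)-S(\tau)|+|t-\tau|^\beta\qquad(t,\tau\in I_0).
\end{equation}
Then $a_N(K)\gtrsim N^{-1-(2p+1)/\theta}$.
\end{lem}

\begin{proof}
Shrink $I_0$ so that the values of $S$ at its endpoints are at a distance $\rho>0$. Let $N$ be large and put $\omega=\rho/(2N(r+1))$. Start at the left endpoint, and let $t_{i+1}$ be the first point after $t_i$ with $|S(t_{i+1})-S(t_i)|=\omega$. By the triangle inequality at least $2N(r+1)$ steps are possible. Group them into $2N$ non-overlapping intervals of $r+1$ steps each. At least $N$ of these intervals have length at most $1/N$. By Lemma~\ref{l:loc}(ii), it suffices to prove, uniformly over these intervals $I$, that
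\begin{equation}\label{eq:aim}
a_{r+1}(K_I)\gtrsim N^{-1-(2p+1)/\theta}.
\end{equation}

Rename the points of $I$ as $t_0<\dots<t_{r+1}$. Since $\beta>1$, \eqref{eq:S} gives
$$
|G(t_{i+1},t_i)|\gtrsim1/N,\qquad|G(t_i,t_j)|\lesssim1/N .
$$
Let $\Gamma_{ij}=G(t_i,t_j)$ for $i>j$ and $\Gamma_{ij}=0$ otherwise. Deleting the first row and the last column of $N\Gamma$ leaves a triangular matrix of order $r+1$, with bounded entries and with diagonal bounded away from zero. Hence $a_{r+1}(\Gamma)\gtrsim1/N$. Also $t_{i+1}-t_i\gtrsim N^{-1/\theta}$, because $|G(t,\tau)|\lesssim|t-\tau|^\theta$.

Put $\ell=\lambda N^{-1/\theta}$ with a small constant $\lambda>0$. Fix a smooth $\psi\ge0$ supported in $(0,1)$ with integral one. Let $\psi_i$ be the translate of $\ell^{-1}\psi(\cdot/\ell)$ to $[t_i,t_i+\ell]$ for $i\le r$, and to $[t_{r+1}-\ell,t_{r+1}]$ for $i=r+1$. For small $\lambda$ these are disjoint subintervals of $I$. By~\eqref{eq:flat} and the H\"older continuity of $G$,
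$$
\bigl(K_I\psi_j^{(p)},\psi_i^{(p)}\bigr)
=\iint_{\tau<t}G(t,\tau)\psi_i(t)\psi_j(\tau)\,d\tau\,dt
=\Gamma_{ij}+O(\lambda^\theta/N).
$$
Fix $\lambda$ so small that the $(r+1)$st singular value of this matrix is still $\gtrsim1/N$. The functions $\psi_i^{(p)}$ are orthogonal, with squared norms $\ell^{-2p-1}\|\psi^{(p)}\|^2$. Therefore $a_{r+1}(K_I)\gtrsim\ell^{2p+1}/N$, which is~\eqref{eq:aim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
By Lemma~\ref{l:red} we may replace $\sigma_N$ by $a_N(K)$. If $k$ is not flat, Lemma~\ref{l:int} gives (a), and (a) implies~\eqref{eq:low} for $\theta>0$. From now on let $k$ be flat.

By~\eqref{eq:flat} and Lemma~\ref{l:loc}(i), we have $a_N(K)\lesssim N^{-(2p+1+\theta)}$, and (c) holds whenever $|G(t,\tau)|\lesssim|t-\tau|^{2\theta}$. This last estimate is trivial for $\theta=0$. For $\theta>0$ and $r\le2p+1$ it follows from Lemma~\ref{l:double}, applied to each entry. If $r\ge2p+2$ and $\theta\le1/2$, then (b) holds.

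Let $r\ge2p+2$ and $\theta>1/2$. Young's theorem~\cite{young} states that for $v,w\in\Ho^\theta$ with $\theta>1/2$ the Stieltjes integral $\int v\,dw$ exists, and
$$
\Bigl|\int_\tau^tv\,dw-v(\tau)\bigl(w(t)-w(\tau)\bigr)\Bigr|\lesssim|t-\tau|^{2\theta}.
$$
For each entry of $k$ put $S(t)=\int_0^tb^{(p)}\cdot dc^{(p)}$. By flatness, $G(t,\tau)=b^{(p)}(\tau)\cdot(c^{(p)}(t)-c^{(p)}(\tau))$. Hence
$$
G(t,\tau)=S(t)-S(\tau)+O(|t-\tau|^{2\theta}).
$$
If $S$ is constant for every entry, (c) holds. Otherwise Lemma~\ref{l:chain} with $\beta=2\theta$ gives (b).

Now let $\oD$ be injective. Then $k$ does not vanish identically on any square $I\times I$. Indeed, $K\ne0$, so $\Pi$ has positive constant rank. There is therefore a nonzero $u=\Pi u$ supported in $I$ with $\int bu=0$, and $k=0$ on $I\times I$ would give $Ku=0$. It follows that there are an entry of $k$ and an interval $I_0$ such that this entry vanishes identically on no square $I\times I$ with $I\subset I_0$. Otherwise we could shrink an interval entry by entry until all of $k$ vanished. We pass to this entry.

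Consider the $r\times(p+1)$ matrices $\mathbf b=(b,\dots,b^{(p)})$ and $\mathbf c=(c,\dots,c^{(p)})$. Suppose that $\rank\mathbf b\le p$ throughout a subinterval of $I_0$. Take the least $j$ for which $b,\dots,b^{(j)}$ are dependent throughout that subinterval. On a smaller interval $I$ we have $b^{(j)}=\sum_{i<j}\lambda_ib^{(i)}$ with continuous $\lambda_i$; for $j=0$ this means $b=0$. For $t\in I$ the function $k(t,\cdot)$ solves the same linear equation, and by flatness it has zero Cauchy data at $t$. So $k=0$ on $I\times I$, a contradiction.

Thus $\rank\mathbf b=p+1$ on an open dense subset of $I_0$, and the same holds for $\mathbf c$. Shrink $I_0$ to a closed interval on which both ranks equal $p+1$. Flatness says that $\mathbf c(t)^\top\mathbf b(t)=0$, so $r\ge2p+2$. Hence for injective $\oD$ with $r\le2p+1$ the kernel is not flat, and (a) holds.

Finally let $r=2p+2$ and $\theta>0$. Let $S(t)$ be the orthogonal projector onto the range of $\mathbf b(t)$. Then $E-S(t)$ projects onto the range of $\mathbf c(t)$. In the Frobenius norm, on $I_0$,
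$$
|S(t)-S(\tau)|=\sqrt2\,|(E-S(t))S(\tau)|\asymp|\mathbf c(t)^\top\mathbf b(\tau)|\asymp\max_{i,j\le p}|k_{ij}(t,\tau)| .
$$
So $S$ is not constant. By~\eqref{eq:flat}, every $k_{ij}$ other than $G$ is $O(|t-\tau|^{1+\theta})$. Thus~\eqref{eq:S} holds with $\beta=1+\theta$, and Lemma~\ref{l:chain} gives~\eqref{eq:low}.
\end{proof}

\subsection*{Examples}
Given $b,c:[0,1]\to\RR^r$ of class $\Ho^s$, take
\begin{equation}\label{eq:real}
F=\begin{pmatrix}E_r&0\\0&0\end{pmatrix},\qquad
C(t)=\begin{pmatrix}0&b(t)\\c(t)^\top&0\end{pmatrix}.
\end{equation}
This is a square system of order $r+1$, and its operator $K$ has kernel $c(t)\cdot b(\tau)$. Appending zero components to $b$ and $c$ raises $r$ without changing $K$. So by Lemma~\ref{l:red} it suffices to construct scalar kernels with the smallest required $r$.

Call $K$ \emph{rapid} if $a_N(K)\lesssim N^{-\alpha}$ for every $\alpha$. We use the following lemma to make our examples injective.

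\begin{lem}\label{l:sum}
Suppose that each of the operators $T_1,T_2,\dots$ satisfies $a_N(T_j)=O(N^{-\alpha})$ with the same $\alpha>0$, or that each is rapid. Then there are $\delta_j>0$ such that $\sum\e_jT_j$ has the same property whenever $0<\e_j\le\delta_j$.
\end{lem}

\begin{proof}
With $\|T\|_\alpha=\sup_NN^\alpha a_N(T)$ we have
$$
a_{N+1}\Bigl(\sum_j\e_jT_j\Bigr)\le\sum_j\e_ja_{\lfloor2^{-j}N\rfloor+1}(T_j)\le N^{-\alpha}\sum_j\e_j2^{j\alpha}\|T_j\|_\alpha .
$$
Choose $\delta_j$ with $\delta_j2^{j\alpha}\|T_j\|_\alpha\le2^{-j}$. In the rapid case impose this condition with $\alpha=j$.
\end{proof}

{\par\noindent\bf Example~1 (integer degrees).}
For $1\le\nu\le r$, the kernel $(t-\tau)^{\nu-1}$ has polynomial factors with $\nu$ components. Its operator is a multiple of $J^\nu$, so it is injective and $a_N\asymp N^{-\nu}$. This gives $\sZ$. For $r\ge2p+2$ it also gives the point $2p+2$ of $\sW$.

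\medskip
{\par\noindent\bf Example~2 (the part of $\sW$ below $2p+2$).}
Let $r=2p+2$, $\theta\le\gamma<1$ and $\gamma>0$. Take the kernel~\eqref{eq:model} with the Takagi--Landsberg function
$$
g(t)=\sum_{j\ge0}2^{-j\gamma}\operatorname{dist}(2^jt,\mathbb Z),\qquad g\in\Ho^\gamma .
$$
By~\eqref{eq:flat} and Lemma~\ref{l:loc}(i), $a_N(K_g)\lesssim N^{-(2p+1+\gamma)}$.

On a dyadic interval $I=[t_0,t_0+h]$ with $h=2^{-l}$, the terms with $j<l$ are affine. Hence
$$
g(t_0+hx)=g(t_0)+h^\gamma\bigl(g(x)+\lambda x\bigr),\qquad|\lambda|\le(2^{1-\gamma}-1)^{-1}.
$$
Since $g(0)=g(1)=0\ne g(1/2)$, the function $g$ is affine on no interval. By Lemma~\ref{l:model} all the operators $K_{g+\lambda x}$ are injective. They depend continuously on $\lambda$, so $a_{r+1}(K_{g+\lambda x})$ is bounded away from zero for $\lambda$ in the range above. The compression of $K_g$ to $I$ is unitarily equivalent to $h^{2p+1+\gamma}K_{g+\lambda x}$. Lemma~\ref{l:loc}(ii) now gives
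$$
a_N(K_g)\asymp N^{-(2p+1+\gamma)},
$$
with $K_g$ injective. If $\theta=0$, the left endpoint of $\sW$ is covered by Example~1.

\medskip
{\par\noindent\bf Example~3 (the part of $\sW$ above $2p+2$).}
Let $r=2p+2$, $\theta\le d<1$ and $d>0$. Take the symmetric Cantor set whose $j$th stage consists of $2^j$ intervals of length $\ell_j=2^{-j/d}$. Let $g\in\Ho^d$ be its Cantor function. Cut $[0,1]$ into the intervals of stage $j$ and the gaps between them. The compression of $K_g$ to a gap is zero. Its compression to an interval of stage $j$ has norm at most $2^{-j}\ell_j^{2p+1}$. Lemma~\ref{l:loc}(i) gives the upper bound in
\begin{equation}\label{eq:cantor}
a_N(K_g)\asymp N^{-1-(2p+1)/d}.
\end{equation}
The lower bound follows from Lemma~\ref{l:chain}, with $S=g$ and with $d$ in place of $\theta$.

To obtain injectivity, enumerate the subintervals of $[0,1]$ with rational endpoints. Let $g_j$ be the affine copy of $g$ on the $j$th of them, extended by constants. The same upper bound holds for each $K_{g_j}$. Replace $g$ by $\sum\e_jg_j$, with $\e_j>0$ so small that the sum lies in $\Ho^d$ and Lemma~\ref{l:sum} applies. The new $g$ is strictly increasing, so $K_g$ is injective. Both bounds in~\eqref{eq:cantor} remain true.

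If $\theta=0$, we may also take $\ell_j=3^{-j^2}$. The same construction then gives a continuous $g$ with $K_g$ injective and rapid, so $\kappa=\infty$. Examples 1--3 cover all of $\sW$.

For $p=0$ the systems of Examples 2 and 3 can be written as
$$
\dot x_1=x_3+f_1,\qquad\dot x_2=g(t)x_3+f_2,\qquad0=g(t)x_1-x_2+f_3 .
$$
The degree is $2$ for $g(t)=t$ and $1+\gamma$ for the function of Example~2. For the middle-third Cantor function, which appears in~\cite[Remark 1]{zhuk} for another purpose, it is $\log_26$.

\medskip
{\par\noindent\bf Example~4 (two rapid operators).}
Call a pair $b^0,c^0:[0,1]\to\RR^r$ a \emph{seed} if both functions extend by zero to $\Ho^s(\RR)$, and their operator $K^0$ is rapid and has rank greater than $r$.

For $r=1$, let $b^0$ consist of two smooth nonnegative bumps in the first and third quarters of $[0,1]$. Let $c^0$ consist of two such bumps in the second and fourth quarters. Then $K^0$ has rank two, so this pair is a seed.

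For $r=2p+3$ we construct a seed with $K^0$ injective. Fix $d\in(\theta,1)$. For finite positive measures $\mu,\mu'$ with distribution functions in $\Ho^d$, let $K[\mu,\mu']$ be the Volterra operator with kernel
$$
\iint_{\tau<\xi<\zeta<t}(t-\zeta)^p(\xi-\tau)^p\,d\mu(\xi)\,d\mu'(\zeta),\qquad\tau<t .
$$
Outside a null set,
$$
1_{\tau<\xi<\zeta<t}=1_{\xi<\zeta<t}-1_{\xi<\tau}1_{\zeta<t}+1_{\zeta<\xi<\tau}.
$$
The first term contributes a polynomial of degree $p$ in $\tau$, the second a single product, and the third a polynomial of degree $p$ in $t$. So the kernel equals $c(t)\cdot b(\tau)$ with $2p+3$ components. Each component is a monomial or has the form $\int_0^t(t-\xi)^pv(\xi)\,d\mu(\xi)$ with continuous $v$, possibly with $\mu'$ in place of $\mu$. Hence $b,c\in\Ho^s$.

By Fubini's theorem,
$$
K[\mu,\mu']u(t)=p!\int_0^t(t-\zeta)^p\Bigl(\int_0^\zeta J^{p+1}u\,d\mu\Bigr)d\mu'(\zeta).
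$$
Suppose both measures have full support and this function is zero. Then the inner integral, being continuous in $\zeta$, vanishes identically. Hence so does $J^{p+1}u$. Thus $K[\mu,\mu']$ is injective when both supports are full.

If instead the supports are disjoint, cut $[0,1]$ into finitely many intervals, each missing one of the supports. All compressions to these intervals vanish, so $K[\mu,\mu']$ has finite rank by Lemma~\ref{l:loc}(i).

In the $j$th rational interval choose two affine copies $\mu_j,\mu_j'$ of the Cantor measure of dimension $d$, so that all the supports are pairwise disjoint. This is possible because at each step the earlier supports form a closed nowhere dense set. Put $\mu=\sum\e_j\mu_j$ and $\mu'=\sum\e_j\mu_j'$ with $0<\e_j\le1$. Then
$$
K[\mu,\mu']=\sum_{i,j}\e_i\e_jK[\mu_i,\mu_j']
$$
is a series of operators of finite rank. Lemma~\ref{l:sum} supplies thresholds $\delta_{ij}$ for its coefficients. Choose $\e_j\le\min_{i\le j}\min(\delta_{ij},\delta_{ji})$, and so small that the distribution functions of $\mu$ and $\mu'$ lie in $\Ho^d$. Then $K[\mu,\mu']$ is rapid and injective. Finally, multiply $b$ and $c$ by a smooth function on $\RR$ that is positive on $(0,1)$ and zero elsewhere. Both properties are preserved, and we obtain the required seed.

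\medskip
{\par\noindent\bf Example~5 (the half-line $\sH$).}
Fix a seed and $\kappa\in\sH$. We may assume $\kappa>1$, since $1\in\sZ$. Divide $[0,1)$ from left to right into intervals $I_j=[t_{j-1},t_j)$, $j\ge1$, whose lengths $h_j$ are proportional to $1/(j\log^2(j+1))$. Put
$$
w_j=\begin{cases}
h_j^{\kappa}/\log(j+1),&\kappa=2s+1,\\
j^{-\kappa},&2s+1<\kappa<\infty,\\
e^{-j},&\kappa=\infty .
\end{cases}
$$
On $I_j$ define
$$
b(t)=\Bigl(\frac{w_j}{h_j}\Bigr)^{1/2}b^0\Bigl(\frac{t-t_{j-1}}{h_j}\Bigr),\qquad
c(t)=\Bigl(\frac{w_j}{h_j}\Bigr)^{1/2}c^0\Bigl(\frac{t-t_{j-1}}{h_j}\Bigr),
$$
and put $b(1)=c(1)=0$. In all three cases $(w_j/h_j)^{1/2}=o(h_j^s)$. The derivatives up to order $p$ vanish at every $t_j$. Hence $b,c\in\Ho^s$.

The compression $K_{I_j}$ is unitarily equivalent to $w_jK^0$. If $K^0$ is injective, then so is $K$, since $Ku=0$ gives $u=0$ on $I_1,I_2,\dots$ in turn. Since the $w_j$ decrease, Lemma~\ref{l:loc}(ii) gives
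\begin{equation}\label{eq:gl}
a_N(K)\ge w_N\,a_{r+1}(K^0)\gtrsim w_N .
\end{equation}

For the upper bound take $\alpha=\kappa$, or any finite $\alpha>1$ if $\kappa=\infty$. Then $w_j\lesssim j^{-\alpha}$, and
$$
\int_{t_N}^1(|b|^2+|c|^2)\,dt\lesssim N^{1-\alpha}.
$$
Cut $[t_N,1]$ into $N$ intervals that carry equal shares of this integral. On each of them $\|K_I\|\le\|b\|_{\LL(I)}\|c\|_{\LL(I)}\lesssim N^{-\alpha}$. Next, $a_l(K^0)\lesssim l^{-2\alpha}$. So the number of singular values of $\bigoplus_{j\le N}w_jK^0$ that exceed $N^{-\alpha}$ is
$$
\lesssim\sum_{j\le N}(w_jN^\alpha)^{1/(2\alpha)}\lesssim\sum_{j\le N}(N/j)^{1/2}\lesssim N .
$$
Lemma~\ref{l:loc}(i), applied to these $2N$ intervals, gives $a_N(K)\lesssim N^{-\alpha}$. Together with~\eqref{eq:gl} this shows that the degree is $\kappa$, and that $a_N(K)\asymp N^{-\kappa}$ when $2s+1<\kappa<\infty$.

The first seed of Example~4 therefore gives all of $\sH$ for every $r\ge1$. The second gives all of $\sH$ with injective $\oD$ for every $r\ge2p+3$. This completes the proof of Theorem~\ref{t:2}.

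\end{document}
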